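# Sharp Consensus Tolerances for Surplus-Based ADMM with Error Feedback over Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how accurate the inner consensus loop of a distributed Alternating Direction Method of Multipliers (ADMM) must be. The problem is constraint-coupled optimization over a strongly connected digraph, with convex Lipschitz costs, compact convex local sets, and a Lagrange multiplier. The algorithm is a proximal variant of the surplus-based ADMM of Ji, Wen, and Yang, in which the inner loop preserves the sum of its inputs and its errors are fed back. Let $\sigma_t$ be the nonincreasing consensus tolerance. The last iterate is asymptotically optimal if $\sigma_t=O(t^{-1/6})$. For a scalar coupling constraint, for polyhedral local sets, or under Slater's condition, $\sigma_t\to0$ is enough. The iterates converge to a primal-dual solution if $\sum_t\sigma_t^2<\infty$. Two-agent examples show that, for this algorithm and worst-case errors within the tolerance, all three conditions are necessary, the last one among tolerances with $\sigma_t\le\frac32\sigma_{t+1}$.**

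## I. INTRODUCTION

Resource allocation in networks often requires agents with private costs and private constraints to satisfy a shared linear constraint. ADMM suits such problems because, apart from local minimizations, each iteration needs only one network-wide average [2], [3].

With symmetric communication, this average can be tracked by consensus steps interleaved with the optimization. Distributed ADMM algorithms of this type were developed in [4], [5], and nonlinear coupling constraints were covered in [6]. A recent method for time-varying digraphs [7] requires doubly stochastic weights and strongly convex costs.

On general digraphs, the average is usually computed by an inner loop. Exact finite-time consensus was used in [8]. Quantized consensus was used in [9], where the iterates approach a neighborhood of the optimum. Otherwise, the loop is stopped at a tolerance $\sigma_t$ that decreases with the outer index $t$. The methods in [10], [11] make the resulting errors summable, as in the classical theory of inexact ADMM [12]. The closest work is that of Ji, Wen, and Yang [1]. It treats a scalar coupling constraint with a surplus-based inner loop, and states convergence under $\sum_t t\sigma_t<\infty$.

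Outside the network setting, relative error criteria [13], [14] bound each error by the current residual, which makes the errors square summable. Non-summable errors in the proximal point method were studied in [15], where approximate solutions are obtained. None of these results identifies the weakest tolerance for which the last iterate remains optimal.

This paper answers that question for a variant of the algorithm in [1]. The variant feeds consensus errors back and adds a proximal term. For convex Lipschitz costs, compact convex local sets, and a problem that has a multiplier, the results compare as follows when $\sigma_t=t^{-\alpha}$.

| Result | Conclusion | Exponent |
|---|---|---|
| [1], as stated, scalar coupling | iterates converge | $\alpha>2$ |
| Classical inexact theory [12] | iterates converge | $\alpha>1$ |
| Theorem 1(c) | iterates converge | $\alpha>1/2$ |
| Theorem 1(b) | last iterate asymptotically optimal | $\alpha\ge1/6$ |
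| Theorem 1(a), including scalar coupling | last iterate asymptotically optimal | $\alpha>0$ |

Theorem 2 shows that the last three ranges cannot be enlarged for this algorithm under worst-case errors. To the best of my knowledge, these thresholds are new.

Several tools are borrowed. Error feedback is standard in compressed gradient methods [16]. Lemma 2 writes the algorithm as a partial inverse iteration [17] with errors of the hybrid proximal extragradient type [13], after which Theorem 1(c) is a routine Fejér argument. The main work lies in parts (a) and (b), where the multipliers may be unbounded. Their proof combines a scale iteration in the manner of Campanato [18] with a quantitative form of the recurrence of nonexpansive dynamics [19].

Section II formulates the problem, and Section III gives the algorithm. Section IV proves convergence. Section V contains the worst-case examples, and Section VI concludes.

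## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph Theory

The $N$ agents are the nodes of a digraph $\mathcal G$, and an edge $(i,j)$ allows agent $i$ to send to agent $j$. Strong connectivity means that every node can be reached from every other node. For a vector with $N$ blocks in $\mathbb R^m$, let $\Pi$ be the orthogonal projection that replaces each block by the average of all blocks. Norms are Euclidean.

### B. Parallel ADMM Algorithm

Consider minimizing $F(x)$ subject to $y(x)=z$ and $\Pi z=0$, where $F$ is separable and convex and $y$ is a blockwise affine map. With penalty $c>0$ and a multiplier $\rho_0$ that has equal blocks, ADMM takes the form [2]

$$
\begin{aligned}
x_t&\in\arg\min_x\Big\{F(x)+\rho_{t-1}^{\mathrm T}y(x)+\frac c2\|y(x)-z_{t-1}\|^2\Big\},\\
h_t&=\Pi y(x_t),\qquad z_t=y(x_t)-h_t,\qquad \rho_t=\rho_{t-1}+ch_t .
\end{aligned}\tag{1}
$$

Only $h_t$ requires communication.

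### C. Problem Formulation

The agents solve

$$
\underset{x_i\in\chi_i}{\text{minimize}}\quad F(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to}\quad\sum_{i=1}^NA_ix_i=b, \tag{2}
$$

where $\chi_i\subset\mathbb R^{n_i}$, $A_i\in\mathbb R^{m\times n_i}$, and $b=\sum_ib_i$. The setting of [1] is $m=1$. Write $\chi=\prod_i\chi_i$ and $y(x)=(A_ix_i-b_i)_{i=1}^N$. Let $X^*$ and $F^*$ be the solution set and the optimal value. The dual function is

$$
Q(\rho)=\min_{x\in\chi}\Big\{F(x)+\rho^{\mathrm T}\Big(\sum_iA_ix_i-b\Big)\Big\}.
$$

**Assumption 1.** *$\mathcal G$ is strongly connected.*

**Assumption 2.** *Each $\chi_i$ is nonempty, compact, and convex, and $f_i$ is convex and Lipschitz on $\chi_i$.*

**Assumption 3.** *Problem (2) is feasible and has a multiplier, that is, a vector $\rho^*$ with $Q(\rho^*)=F^*$.*

For $m=1$ these are implied by the assumptions of [1], since a finite convex function is Lipschitz on compact sets.

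Let $\mathcal Y=\{\sum_iA_ix_i-b:x\in\chi\}$. The problem is called *locally conical* if $\mathcal Y$ contains all sufficiently short vectors of the closed cone that it generates. For a feasible problem, this holds in each of the following cases:

- $m=1$;
- all $\chi_i$ are polyhedral;
- $0$ lies in the relative interior of $\mathcal Y$, as it does under Slater's condition.

## III. SURPLUS-BASED ADMM WITH ERROR FEEDBACK

### A. Distributed Computation Framework

The inner loop relies on the following result.

**Lemma 1** [20]. *Under Assumption 1, run the surplus-based averaging algorithm from arbitrary real states and zero surpluses. The sum of all states and surpluses is constant. Every state converges to the initial average, and every surplus converges to zero.*

At outer iteration $t$, this algorithm is applied to each coordinate of an input $q_t=(q_{i,t})_i$. Agent $i$ outputs its state *plus its surplus*, denoted by $\omega_{i,t}$. The loop stops when the outputs differ by at most $\sigma_t/\sqrt{Nm}$ in every coordinate. Given a bound on the diameter of $\mathcal G$, this can be tested by max- and min-consensus on a snapshot of the outputs. By Lemma 1, the loop terminates with

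$$
\Pi\omega_t=\Pi q_t,\qquad\|\omega_t-\Pi q_t\|\le\sigma_t. \tag{3}
$$

Throughout, $\sigma_t$ is positive and nonincreasing. The analysis uses only (3), so it covers any inner loop with this property, including loops over time-varying digraphs.

### B. Algorithm Description

**Algorithm 1: Surplus-based ADMM with error feedback**

**Initialization:** Choose $c>0$ and $x_{i,0}\in\chi_i$. Set $z_{i,0}=\rho_{i,0}=\omega_{i,0}=0$.

**For** $t=1,2,\ldots$, each agent $i$ performs the following steps.

1. Compute
$$
x_{i,t}=\arg\min_{x\in\chi_i}\Big\{f_i(x)+\rho_{i,t-1}^{\mathrm T}A_ix+\frac c2\|A_ix-b_i-z_{i,t-1}\|^2+\frac c2\|x-x_{i,t-1}\|^2\Big\}.
$$
2. Run the inner loop from $q_{i,t}=A_ix_{i,t}-b_i+\omega_{i,t-1}+\rho_{i,t-1}/c$ to obtain $\omega_{i,t}$.
3. Set $h_{i,t}=\omega_{i,t}-\omega_{i,t-1}-\rho_{i,t-1}/c$.
4. Set $z_{i,t}=A_ix_{i,t}-b_i-h_{i,t}$ and $\rho_{i,t}=\rho_{i,t-1}+ch_{i,t}$.

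With exact averaging, this is (1) with a proximal term. The term $\omega_{i,t-1}+\rho_{i,t-1}/c$, added in Step 2 and removed in Step 3, is the error feedback. The common part of the $q_{i,t}$ may grow polynomially in $t$, but their disagreement stays bounded.

**Remark 1.** Some feedback is needed. In [1], the inner loop averages $A_ix_{i,t}-b_i$ alone, so $\rho_{i,t}-\rho_{j,t}$ is a sum of past errors that is never corrected. If one iteration has unequal errors and all others are exact, this difference stays at a nonzero constant, whereas optimality requires agreement. Thus the error bound used in [1] does not by itself give the convergence stated there. The results below concern Algorithm 1.

## IV. CONVERGENCE ANALYSIS

Assumptions 1–3 hold in this section. Define

$$
\psi=F/c,\qquad \psi^*=F^*/c,\qquad d(x)=\Pi y(x),\qquad u(x)=\big(x,(I-\Pi)y(x)\big).
$$

A vector of $\mathbb R^{Nm}$ is given a zero $x$-component when it is added to $u(x)$.

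A sequence $x_t\in\chi$, $p_t=(w_t,\lambda_t)$, with $\lambda_t$ in the range of $\Pi$, is called an *orbit with errors $\varepsilon_t$* if

$$
w_t=u(x_t)+\varepsilon_t,\qquad\lambda_t=\lambda_{t-1}+d_t, \tag{4}
$$

$$
\psi(x_t)-\psi(x)+\langle\lambda_t,d_t-d(x)\rangle+\langle a_t,u(x_t)-u(x)\rangle\le0\qquad\forall x\in\chi. \tag{5}
$$

Here $d_t=d(x_t)$ and $a_t=w_t-w_{t-1}$.

**Lemma 2.** *Let $E_t=\omega_t-\Pi q_t$, with $E_0=E_{-1}=0$. Then $w_t=(x_t,z_t+E_t)$ and $\lambda_t=\Pi\rho_t/c$ form an orbit with errors*

$$
\varepsilon_t=2E_{t-1}-E_{t-2}.
$$

*Moreover, $\rho_t/c=\lambda_t+E_t-E_{t-1}$.*

*Proof.* By (3), $E_t=(I-\Pi)\omega_t$. Steps 3 and 4 give $\rho_t/c=\omega_t-\omega_{t-1}$, which proves the last claim. Consequently,

$$
(I-\Pi)h_t=E_t-2E_{t-1}+E_{t-2}.
$$

Also, $\Pi h_t=d_t$ by (3). Step 4 now gives (4) and $\Pi z_t=0$.

In the optimality condition of Step 1, divided by $c$, the coefficient of $y(x)-y(x_t)$ is

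$$
\rho_{t-1}/c+y(x_t)-z_{t-1}=\rho_t/c+z_t-z_{t-1}=\lambda_t+(z_t+E_t)-(z_{t-1}+E_{t-1}).
$$

The coefficient of $x-x_t$ is $x_t-x_{t-1}$. Splitting $y$ into $\Pi y$ and $(I-\Pi)y$ gives (5). □

Fix $x^*\in X^*$ and a multiplier $\rho^*$. Put $\lambda^*=\mathbf 1\otimes\rho^*/c$ and $p^*=(u(x^*),\lambda^*)$, and define

$$
G(x)=\psi(x)-\psi^*+\langle\lambda^*,d(x)\rangle\ge0,\qquad \Phi_t=\psi(x_t)+\langle\lambda_t,d_t\rangle .
$$

Let $D$ be the diameter of $u(\chi)\cup\{w_t:t\ge0\}$, which is finite by (4).

**Lemma 3.** *Any two orbits satisfy*

$$
\|p_t-p_t'\|^2\le\|p_{t-1}-p'_{t-1}\|^2+\|\varepsilon_t-\varepsilon_t'\|^2. \tag{6}
$$

*The orbit of Algorithm 1 satisfies*

$$
G(x_t)+\tfrac12\|d_t\|^2+\tfrac14\|a_t\|^2+\tfrac12\|p_t-p^*\|^2\le\tfrac12\|p_{t-1}-p^*\|^2+\|\varepsilon_t\|^2 . \tag{7}
$$

*For every interval $J$ of positive integers and every $x\in\chi$, it also satisfies*

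$$
\sum_{t\in J}\Big[\Phi_t-\psi(x)-\langle\lambda_t,d(x)\rangle+\tfrac14\|a_t\|^2\Big]\le D^2+\sum_{t\in J}\|\varepsilon_t\|^2. \tag{8}
$$

*Proof.* Test (5) for each orbit at the point of the other, and add. With $\zeta_t=p_t-p_t'$, this gives

$$
\langle\zeta_t-\zeta_{t-1},\zeta_t\rangle\le\langle a_t-a_t',\varepsilon_t-\varepsilon_t'\rangle\le\tfrac12\|\zeta_t-\zeta_{t-1}\|^2+\tfrac12\|\varepsilon_t-\varepsilon_t'\|^2,
$$

which is (6). Next, (4) and Young's inequality give

$$
\langle a_t,u(x_t)-u(x)\rangle\ge\tfrac12\|w_t-u(x)\|^2-\tfrac12\|w_{t-1}-u(x)\|^2+\tfrac14\|a_t\|^2-\|\varepsilon_t\|^2 .
$$

Insert this into (5). Summing over $J$ gives (8). Taking $x=x^*$ and expanding $\langle\lambda_t-\lambda^*,\lambda_t-\lambda_{t-1}\rangle$ gives (7). □

Let $\delta_T$ be any sequence with

$$
1+\sum_{t\le T}\sigma_t^2\le T\delta_T. \tag{9}
$$

Below, $T\ge8$, and $C$ denotes constants that do not depend on $T$ or on the window length $\tau$. Monotonicity of $\sigma_t$, Lemma 2, and (7) give

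$$
\|\varepsilon_t\|^2\le36\delta_T\quad(T/2\le t\le T),\qquad\|\lambda_t\|^2\le CT\delta_T\quad(t\le T). \tag{10}
$$

The next lemma shows that the multiplier moves only a bounded distance in $1/\delta_T$ steps, however large it is.

**Lemma 4.** *Let $R(\tau)$ be the diameter of $\{\lambda_t:T-\tau\le t\le T\}$. Then*

$$
R(\tau)^2\le C(1+\tau\delta_T)\qquad\text{for all integers }1\le\tau\le T/2 .
$$

*Proof.* Fix an integer $K\ge3$ such that, with $L=2K+1$,

$$
8(3/K)^{3/2}\le\frac1{2L}.
$$

Suppose first that $L\tau\le T/2$. Put

$$
R=R(L\tau),\qquad\kappa=D^2+\sum_{t=T-L\tau}^T\|\varepsilon_t\|^2,\qquad\Delta(t)=\max_{1\le k\le\tau}\|\lambda_t-\lambda_{t-k}\| .
$$

*Step 1.* Let $t_1\in\{T-2K\tau,\,T-K\tau\}$ and $t_2=t_1+K\tau$. The aim is to show that

$$
\Delta(t_2)^2\le\frac3KR\,\Delta(t_1)+8\kappa. \tag{11}
$$

Fix a lag $k\le\tau$. For $t_1<t\le t_2$, apply (8) with $J=\{t-k,\ldots,t-1\}$ and $x=x_t$. This gives

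$$
\sum_{j=1}^k\langle\lambda_t-\lambda_{t-j},d_t\rangle\le\kappa+\sum_{j=1}^k(\Phi_t-\Phi_{t-j}).
$$

Let $W_t=\frac12\sum_{j=1}^k\|\lambda_t-\lambda_{t-j}\|^2$. Since

$$
2\langle\lambda_t-\lambda_{t-j},d_t\rangle\ge\|\lambda_t-\lambda_{t-j}\|^2-\|\lambda_{t-1}-\lambda_{t-j}\|^2,
$$

the left side of the previous inequality is at least $W_t-W_{t-1}+\frac12\|\lambda_{t-1}-\lambda_{t-1-k}\|^2$. Summing over $t$ yields

$$
\frac12\sum_{t=t_1}^{t_2-1}\|\lambda_t-\lambda_{t-k}\|^2\le W_{t_1}+K\tau\kappa+\sum_{j=1}^k\Big(\sum_{t=t_2-j+1}^{t_2}\Phi_t-\sum_{t=t_1-j+1}^{t_1}\Phi_t\Big). \tag{12}
$$

To bound the $j$th bracket, let $J_1$ and $J_2$ be its index intervals ending at $t_1$ and $t_2$. Let $\bar\lambda$ be the mean of $\lambda_t$ over $J_2$. Apply (8) on $J_2$ with $x=x_r$, and average over $r\in J_1$:

$$
\sum_{t\in J_2}\Phi_t\le\kappa+\sum_{r\in J_1}\psi(x_r)+\langle\bar\lambda,\lambda_{t_1}-\lambda_{t_1-j}\rangle .
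$$

On the other hand,

$$
\sum_{r\in J_1}\Phi_r\ge\sum_{r\in J_1}\psi(x_r)+\tfrac12\|\lambda_{t_1}\|^2-\tfrac12\|\lambda_{t_1-j}\|^2 .
$$

The bracket is therefore at most

$$
\kappa+\big\langle\bar\lambda-\tfrac12(\lambda_{t_1}+\lambda_{t_1-j}),\ \lambda_{t_1}-\lambda_{t_1-j}\big\rangle\le\kappa+R\Delta(t_1).
$$

Also, $W_{t_1}\le\tau R\Delta(t_1)/2$. The sum on the left of (12) has $K\tau$ terms, so some $t\in[t_1,t_2)$ satisfies

$$
\|\lambda_t-\lambda_{t-k}\|^2\le\frac3KR\Delta(t_1)+4\kappa .
$$

For this $t$, one has $\|w_t-w_{t-k}\|\le D$. Apply (6) to the orbit and its shift by $k$, from time $t$ to time $t_2$. The $w$-component and the errors together add at most $4\kappa$. As $k$ was arbitrary, (11) follows.

*Step 2.* Apply (11) twice, starting from $\Delta(T-2K\tau)\le R$. First,

$$
\Delta(T-K\tau)\le(3/K)^{1/2}R+\sqrt{8\kappa}.
$$

Then, by Young's inequality,

$$
\Delta(T)^2\le2(3/K)^{3/2}R^2+12\kappa .
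$$

Now $R(\tau)\le2\Delta(T)$, and $\kappa\le C(1+\tau\delta_T)$ by (10). The choice of $K$ gives

$$
\frac{R(\tau)^2}{\tau}\le\frac12\,\frac{R(L\tau)^2}{L\tau}+C\Big(\frac1\tau+\delta_T\Big).
$$

Iterate this inequality until the window length lies in $(T/(2L),T/2]$. For such a length $\tau'$, (10) gives $R(\tau')^2/\tau'\le C\delta_T$. Summing the geometric series proves the lemma. □

**Theorem 1.** *Let Assumptions 1–3 hold, and let the inner loop of Algorithm 1 satisfy (3) with a nonincreasing tolerance $\sigma_t$. Consider the property*

$$
\operatorname{dist}(x_t,X^*)\to0,\qquad F(x_t)\to F^*,\qquad Q(\rho_{i,t})\to F^*\ \text{ for every }i. \tag{13}
$$

*(a) If the problem is locally conical, in particular if $m=1$, then $\sigma_t\to0$ implies (13).*

*(b) For every problem, $\sigma_t=O(t^{-1/6})$ implies (13).*

*(c) If $\sum_t\sigma_t^2<\infty$, then $x_t$ converges to some $x^\circ\in X^*$, $z_t\to y(x^\circ)$, and all $\rho_{i,t}$ converge to the same multiplier.*

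*Proof of (a) and (b).* In case (a), define $\delta_T$ by equality in (9). In case (b), take $\delta_T=c_0T^{-1/3}$ with $c_0$ large enough for (9). In both cases, $\delta_T\to0$.

Fix $\eta\in(0,1/4]$, and put

$$
\tau=\lfloor\eta/\delta_T\rfloor,\qquad J=\{T-\tau+1,\ldots,T\}.
$$

Then $\tau\to\infty$ and $\tau\le T/4$. By Lemma 4, the set $\{p_t:T-\tau\le t\le T\}$ has diameter at most a constant $R_0$. By (10), the right side of (8) is bounded on $J$. All limits below are taken as $T\to\infty$ with $\eta$ fixed.

*Step 1: the multiplier is close to a cone.* Let $\mathcal P$ be the cone of vectors $\lambda$ in the range of $\Pi$ such that $\langle\lambda,d(x)\rangle\ge0$ for all $x\in\chi$. Let $\hat\lambda_T$ be the projection of $\lambda_T$ onto $\mathcal P$, and put $\nu_T=\|\lambda_T-\hat\lambda_T\|$. Then

$$
\begin{aligned}
\sum_{t\in J}\langle\lambda_t,d_t\rangle&\ge\sum_{t\in J}\langle\lambda_t-\hat\lambda_T,d_t\rangle\\
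&=\tfrac12\nu_T^2-\tfrac12\|\lambda_{T-\tau}-\hat\lambda_T\|^2+\tfrac12\sum_{t\in J}\|d_t\|^2\\
&\ge-C(1+\nu_T)+\tfrac12\sum_{t\in J}\|d_t\|^2 .
\end{aligned}\tag{14}
$$

Insert this into (8). Since $\psi$ and $d$ are bounded on $\chi$ and $\|\lambda_t-\lambda_T\|\le R_0$ on $J$, one obtains

$$
-\langle\lambda_T,d(x)\rangle\le C(1+\nu_T/\tau)\qquad\forall x\in\chi. \tag{15}
$$

This implies $\nu_T=o(\tau)$ in both cases, as follows.

In case (a), Moreau's decomposition shows that $\hat\lambda_T-\lambda_T$ lies in the closed cone generated by $d(\chi)$ and is orthogonal to $\hat\lambda_T$. The set $d(\chi)$ is a scaled copy of $\mathcal Y$. Hence, for a fixed $r_0>0$, it contains $r_0(\hat\lambda_T-\lambda_T)/\nu_T$ whenever $\nu_T>0$. Then (15) gives $r_0\nu_T\le C(1+\nu_T/\tau)$, so $\nu_T$ is bounded.

In case (b), (10) gives

$$
\nu_T\le\|\lambda_T\|=O(T^{1/3})=O(\tau).
$$

Dividing (15) by $\tau$ shows that every cluster point of the bounded sequence $\lambda_T/\tau$ lies in $\mathcal P$. Thus $\nu_T/\tau=\operatorname{dist}(\lambda_T/\tau,\mathcal P)\to0$.

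*Step 2: optimality on average over $J$.* Use (8) with $x=x^*$, together with (14) and $\sum_{t\in J}\langle\lambda^*,d_t\rangle\le R_0\|\lambda^*\|$. This gives

$$
\sum_{t\in J}\Big[G(x_t)+\tfrac12\|d_t\|^2+\tfrac14\|a_t\|^2\Big]=o(\tau). \tag{16}
$$

Let $\hat Q(\lambda)=\min_{x\in\chi}\{\psi(x)+\langle\lambda,d(x)\rangle\}$, so that $\hat Q\le\psi^*$. By (5), $\hat Q(\lambda_t)\ge\Phi_t-D\|a_t\|$. Since $G\ge0$,

$$
\psi^*-\hat Q(\lambda_t)\le\langle\lambda^*-\lambda_t,d_t\rangle+D\|a_t\| .
$$

By (14), (16), and the Cauchy–Schwarz inequality, the sum of the right side over $J$ is at most $o(\tau)$. Define

$$
M(x,\lambda)=G(x)+\tfrac12\|d(x)\|^2+\psi^*-\hat Q(\lambda),\qquad M_t=M(x_t,\lambda_t).
$$

The function $M$ is nonnegative and Lipschitz for $x\in\chi$ and all $\lambda$. It has been shown that $\sum_{t\in J}M_t=o(\tau)$.

*Step 3: from the average to the last iterate.* The space is finite-dimensional. Hence $\{p_t:t\in J\}$ can be covered by $N_\eta$ sets of diameter at most $\sqrt\eta$, with $N_\eta$ independent of $T$. One of these sets contains $p_t$ for at least $\tau/N_\eta$ indices $t\in J$.

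Write these indices as $t'-k$, where $t'$ is the largest of them and $0\le k<\tau$. For each such $k$, apply (6) to the orbit and its shift by $k$, from time $t'$ to time $T$. With (10), this gives

$$
\|p_T-p_{T-k}\|^2\le\eta+144\tau\delta_T\le145\eta .
$$

Since $x_t$ is a component of $p_t$, it follows that $M_T\le M_{T-k}+C'\sqrt\eta$, with $C'$ independent of $\eta$. The indices $T-k$ are distinct and belong to $J$. Averaging over them gives

$$
M_T\le\frac{N_\eta}{\tau}\sum_{t\in J}M_t+C'\sqrt\eta .
$$

Letting $T\to\infty$ and then $\eta\to0$ shows that $M_T\to0$.

Therefore $d_T\to0$ and $F(x_T)\to F^*$. Compactness of $\chi$ gives $\operatorname{dist}(x_T,X^*)\to0$. Finally, $\hat Q(\lambda_T)\to\psi^*$, the function $Q$ is Lipschitz, and $\rho_T-c\lambda_T\to0$ by Lemma 2. This proves (13).

*Proof of (c).* Here $\sum_t\|\varepsilon_t\|^2<\infty$. By (7), $\|p_t-p^*\|$ converges for every choice of $(x^*,\rho^*)$, and $G(x_t)$, $d_t$, and $a_t$ tend to zero.

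Let $(x^\circ,\lambda^\circ)$ be a cluster point of $(x_t,\lambda_t)$. Then $x^\circ\in X^*$. Passing to the limit in (5) gives $\hat Q(\lambda^\circ)=\psi^*$. Hence $(u(x^\circ),\lambda^\circ)$ is an admissible choice of $p^*$. The distance from $p_t$ to this point converges and vanishes along a subsequence, so it tends to zero. Lemma 2 then gives the limits of $z_t$ and $\rho_t$. □

**Remark 2.** Let $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$, so that $d(\bar x_T)=\lambda_T/T$. By (7), (10), and convexity, the cost error and the constraint violation of $\bar x_T$ are $O(\delta_T)$. In case (c), they are $O(1/T)$.

## V. WORST-CASE EXAMPLES

This section shows by explicit construction that the conditions of Theorem 1 are necessary. The inner loop may return any output that satisfies (3).

**Theorem 2.** *Let $c>0$, and let $\sigma_t$ be positive and nonincreasing. In each case below, there are a two-agent problem satisfying Assumptions 1–3, an initial point, and inner-loop outputs satisfying (3) for which Algorithm 1 behaves as stated.*

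*(a) If $\sigma_t\not\to0$, then $F(x_t)\not\to F^*$, for a problem with $m=1$.*

*(b) If $\limsup_tt^{1/6}\sigma_t=\infty$, then $F(x_t)\not\to F^*$, for a problem with $m=5$ and a unique solution.*

*(c) If $\sum_t\sigma_t^2=\infty$ and $\sigma_t\le\frac32\sigma_{t+1}$ for all $t$, then $x_t$ does not converge, for a problem with $m=1$.*

### A. A Two-Agent Construction

Let $\varphi(v,s)$ be convex and Lipschitz on a compact convex set $\chi_0$, and $+\infty$ outside it. Let $H$ be a matrix. Take $\chi_i=\chi_0$, $f_i=c\varphi$, $b_i=0$, and

$$
A_1(v,s)=(Hv,s),\qquad A_2(v,s)=(Hv,-s).
$$

Suppose that $s_{t_0}=0$ and that, for $t>t_0$,

$$
\ell_t=\ell_{t-1}+Hv_t,\qquad\big(-H^{\mathrm T}\ell_t-v_t+v_{t-1},\ \gamma_t\big)\in\partial\varphi(v_t,s_t). \tag{17}
$$

Put

$$
e_t=-2s_t-\sum_{r=t_0+1}^t\gamma_r. \tag{18}
$$

Give both agents the point $(v_t,s_t)$. Let both blocks of $\lambda_t$ be $(\ell_t,0)$, and let $\varepsilon_t$ have blocks $(0,e_t)$ and $(0,-e_t)$. Define $w_t$ by (4). Since

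$$
-\gamma_t=(s_t-s_{t-1})+(s_t+e_t-s_{t-1}-e_{t-1}),
$$

inequality (5) is the sum of the two agents' subgradient inequalities from (17). These data therefore define an orbit.

Algorithm 1 experiences the same errors $\varepsilon_t$ if $E_{t_0-1}=0$ and

$$
E_{t-1}=\tfrac12(\varepsilon_t+E_{t-2})\qquad(t>t_0). \tag{19}
$$

These vectors satisfy $\Pi E_t=0$, so (3) reduces to $\|E_t\|\le\sigma_t$. By (6), the distance between the constructed orbit and the actual orbit does not increase.

### B. Proof of Theorem 2(c) and (a)

Take $v=\theta$ and $\chi_0=[0,1]\times[-1,1]$, and omit the rows $Hv$. With $s_\pm=\max\{\pm s,0\}$, let

$$
\varphi(\theta,s)=\frac{s_+^2}{1+\theta}+\frac{s_-^2}{2-\theta}.
$$

Then $F^*=0$, and zero is a multiplier. Start from $(\theta_0,s_0)=(1/2,0)$ with $t_0=0$.

In the interior of $\chi_0$, (17) holds if

$$
\theta_t=\theta_{t-1}+\frac{\gamma_t|\gamma_t|}{4},\qquad
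s_t=\begin{cases}\gamma_t(1+\theta_t)/2,&\gamma_t\ge0,\\ \gamma_t(2-\theta_t)/2,&\gamma_t<0.\end{cases}
$$

Choose $0<\eta\le\min\{1/18,\,1/(4\sigma_1)\}$. Set $\gamma_1=\gamma_2=0$ and

$$
(\gamma_{3k},\gamma_{3k+1},\gamma_{3k+2})=\pm\eta\sigma_{3k+2}\,(2,-1,-1),\qquad k\ge1 .
$$

The $k$th triple changes $\theta$ by $\pm\eta^2\sigma_{3k+2}^2/2$, and these amounts have an infinite sum. Use the plus sign until a triple ends with $\theta>3/4$, then the minus sign until one ends with $\theta<1/4$, and repeat. Within a triple, $\theta$ moves by at most $1/16$, so the orbit stays in the interior.

By (18), $|e_t|\le6\eta\sigma_t$, and hence $\|\varepsilon_t\|\le9\eta\sigma_t$. Induction in (19), using $\sigma_{t-1}\le\frac32\sigma_t$, gives

$$
\|E_{t-1}\|\le18\eta\sigma_t\le\sigma_{t-1}.
$$

The constructed orbit is thus generated by Algorithm 1, and $\theta_t$ does not converge. This proves (c).

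For (a), run the same construction with the constant tolerance $\inf_t\sigma_t>0$. Then $\varphi(\theta_t,s_t)\ge\gamma_t^2/4$ stays away from zero for $t\ge3$. □

### C. Proof of Theorem 2(b)

The errors will first carry the multiplier far out within the set of optimal multipliers. There, a weak push is enough to move the primal iterate away from the solution.

*Step 1: the problem.* Choose integers $B_1\ge100$ and $B_{j+1}\ge10B_j$ such that, with $S_j=2^{j+2}B_j$,

$$
\sigma_{4S_j^3}\ge40B_j^{-1/2}. \tag{20}
$$

To do so, take a large $t$ at which $t^{1/6}\sigma_t$ is large, and let $B_j$ be the largest integer with $4S_j^3\le t$. Then $t\le32\cdot8^{j+2}B_j^3$, and (20) follows from monotonicity of $\sigma_t$.

Put $\alpha^{(j)}=(-1,2^{-j})/B_j$. Let $\mathcal C\subset\mathbb R^3$ be the closed convex hull of the origin and the points $(1,\alpha^{(j)})$. Take

$$
v=(\theta,\alpha,\beta)\in\mathbb R\times\mathbb R^2\times\mathbb R^2,\qquad s\in\mathbb R^3,\qquad Hv=\alpha+\beta,
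$$

$$
\chi_0=\big\{(\theta,\alpha)\in\mathcal C,\ \ s_l^4\le\beta_l\le1\ (l=1,2),\ \ |s_3|\le1\big\},\qquad\varphi=\theta+\frac{s_3^2}{1+\theta}.
$$

Zero cost forces $\theta$, $\alpha$, and $s_3$ to vanish for both agents. The coupling constraint then forces $\beta$ and $s$ to vanish. Hence $X^*=\{0\}$, $F^*=0$, and zero is a multiplier.

Every multiplier has the form $c(\ell,0)$ with $\ell$ in

$$
\mathcal K=\big\{\ell\in\mathbb R^2:\ \ell\ge0,\ \ 1+\langle\ell,\alpha^{(i)}\rangle\ge0\ \text{for all }i\big\}.
$$

Indeed, testing the multiplier inequality with small $s$ and $\beta_l=s_l^4$ shows that the last three components vanish. Testing it with $\beta\ge0$ and with the points $(1,\alpha^{(i)})$ gives $\ell\in\mathcal K$.

Let $\ell^{(j)}=(5B_j,S_j)$. Then

$$
\langle\ell^{(j)},\alpha^{(i)}\rangle=(2^{j+2-i}-5)B_j/B_i .
$$

This equals $-1$ for $i=j$ and is at least $-1/2$ otherwise. So $\ell^{(j)}\in\mathcal K$. Since $\|\alpha^{(i)}\|\le2/B_i\le1/50$, it also follows that

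$$
\|\ell-\ell^{(j)}\|\le2\quad\Longrightarrow\quad\langle\ell,\alpha^{(i)}-\alpha^{(j)}\rangle\ge0\ \text{ for all }i. \tag{21}
$$

*Step 2: one excursion.* Start at any time $t_0$ with $v_{t_0}=0$, $s_{t_0}=0$, and $\ell_{t_0}\in\mathcal K$. Choose $j$ so large that $S_j^3\ge t_0$ and $\ell_{t_0}\le\ell^{(j)}$ componentwise. Write $B=B_j$ and $S=S_j$. A solution of (17) is built in two stages.

In the first stage, keep $\theta$, $\alpha$, and $s_3$ at zero. Raise the second coordinate of $\ell$ to $S$, and then the first coordinate to $5B$. Use increments $\beta_{l,t}\in[0,S^{-2}]$ with $s_{l,t}^4=\beta_{l,t}$. This takes at most $2S^3$ steps and keeps $\ell_t$ in $\mathcal K$.

The inclusion $\ell_t\in\mathcal K$ gives (17) for the variables $(\theta,\alpha,s_3)$, with $\gamma_{3,t}=0$. For the variables $(\beta_l,s_l)$, put

$$
\mu_{l,t}=\ell_{l,t}+\beta_{l,t}-\beta_{l,t-1}\in[0,2S].
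$$

The vector $\mu_{l,t}(-1,4s_{l,t}^3)$ is normal to the constraint $s_l^4\le\beta_l$. Hence (17) holds with $\gamma_{l,t}=4\mu_{l,t}s_{l,t}^3$, and $|\gamma_{l,t}|\le8S^{-1/2}$.

The second stage has $B$ steps. At its $r$th step, set

$$
(\theta_t,\alpha_t)=\frac rB(1,\alpha^{(j)}),\qquad\beta_t=0,\qquad s_{1,t}=s_{2,t}=0 .
$$

Then

$$
\tilde\ell_t:=\ell_t+\alpha_t-\alpha_{t-1}=\ell^{(j)}+\vartheta_r\alpha^{(j)},\qquad\vartheta_r=\frac{r(r+1)/2+1}{B}\le B .
$$

Choose $s_{3,t}$ so that

$$
\frac{s_{3,t}^2}{(1+\theta_t)^2}=\frac1B+\vartheta_r\|\alpha^{(j)}\|^2\le\frac5B .
$$

Consider the vector

$$
g_t=\Big(1-\frac{s_{3,t}^2}{(1+\theta_t)^2}+\frac1B,\ \ \tilde\ell_t\Big).
$$

It is orthogonal to $(1,\alpha^{(j)})$. By (21), it has a nonnegative inner product with every $(1,\alpha^{(i)})$. Thus $-g_t$ is normal to $\mathcal C$ at $(\theta_t,\alpha_t)$. This gives (17) with $\gamma_{3,t}=2s_{3,t}/(1+\theta_t)$. The remaining variables satisfy (17) with $\gamma_{1,t}=\gamma_{2,t}=0$, because $\mu_{l,t}$ stays positive.

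In both stages, every coordinate of $s_t$ and $\gamma_t$ is at most $5B^{-1/2}$ in absolute value. The function $\varphi$ is even in each $s_l$, so the signs of $s_{l,t}$ and $\gamma_{l,t}$ can be reversed together. Choose each sign so that $\gamma_{l,t}$ opposes its current partial sum. The partial sums then also stay within $5B^{-1/2}$.

By (18) and (19), the errors $\varepsilon_t$ and $E_t$ have norm at most

$$
15\sqrt6\,B^{-1/2}\le40B^{-1/2}.
$$

The excursion ends by time $4S^3$, so these errors are admissible by (20). At its end, $\theta_t=1$.

*Step 3: repetition.* Start Algorithm 1 from $x_0=0$, and suppose that finitely many errors have been fixed. If all later errors were zero, Theorem 1(c) shows that $p_t$ would converge to a starting state of the type used in Step 2.

Keep the errors at zero until a time $t_0$ at which $E_{t_0-1}=0$ and $p_{t_0}$ is within $1/2$ of that limit. Then apply the errors of an excursion that starts from the limit. By (6), both agents have $\theta_t\ge1/2$ at the end of the excursion, so $F(x_t)\ge c$.

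Repeating this procedure gives $\limsup_tF(x_t)\ge c>F^*$. □

## VI. CONCLUSIONS

The consensus accuracy required by a proximal surplus-based ADMM with error feedback has been determined for convex Lipschitz costs, compact convex local sets, and problems that have a multiplier. Among nonincreasing tolerances, asymptotic optimality of the last iterate is guaranteed for all such problems exactly when $\sigma_t=O(t^{-1/6})$. For the scalar coupling constraint of [1], it is guaranteed exactly when $\sigma_t\to0$. Convergence of the iterates is guaranteed by square summability, which is also necessary when $\sigma_t\le\frac32\sigma_{t+1}$.

The necessity results concern Algorithm 1 under worst-case errors, and a particular consensus protocol may do better. Last-iterate rates in the first two regimes are not obtained here.
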